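# A short proof that selection on size and speed finds an optimal program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud's convergence theorem for genetic programming concerns independent, identically distributed examples labelled by a program with finite expected running time. Among the programs that fit the examples, one selects a minimizer of a computable criterion that increases to infinity with size and with average time. The selection is computable and, almost surely, is eventually correct. If the criterion is continuous in time, as the original proof also assumes, the selection is eventually optimal. We give a short proof based on counting a wrong answer as an infinite running time. We also show that continuity cannot be dropped from the optimality claim.

## 1 Introduction

No algorithm turns every program into a shortest equivalent one. Genetic programming (GP) [5] nevertheless looks for small and fast programs, by testing candidates on examples and revising its choice without end. Teytaud [9, 10] modelled this activity by iterative algorithms, which are judged on their late outputs, as in Gold's identification in the limit [3]. His main positive result [10, Theorem 2] says that a fitness combining size and measured speed leads to programs that are correct and realize the best compromise between size and expected speed.

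We know of no proof of this result other than Teytaud's. In [10], the convergence part has eleven steps. It introduces a fastest correct program and confines the outputs to a finite family. It then handles separately the incorrect programs, the correct ones with finite expected time, and the correct ones with infinite expected time. We address two questions:

- Are these three cases needed? They are not. Once a wrong answer costs infinite time, one sample average per program controls both correctness and speed. It then suffices to look at a program that is selected infinitely often (Theorem 1).
- Is the continuity of the fitness needed? It is used in step 9 of the proof in [10], but omitted from the statement. Computability and correctness hold without it, while optimality can fail (Proposition 1).

The ingredients have precedents. We keep from [10] the strong law of large numbers and the confinement to finitely many programs. Encoding a constraint by an infinite cost, and passing to cluster points of empirical minimizers, are standard in stochastic optimization [1], in a tradition that goes back to Wald [11]. Search under a growing budget is due to Levin [6]. Soloveichik [7] applies it to the statistical learning of programs, and Hernández-Orallo and Telle [4, Proposition 2] use it, in the form adopted here, for size plus the logarithm of total time. A related finite search with a length penalty appears in [8]. Our contribution is the shorter proof obtained by combining these ideas. The only theorem it quotes is the strong law.

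## 2 Framework and notations

Programs are Turing machines acting on integers. We write $g(e)$ for the output of $g$ on entry $e$, and $time(g(e))$ for its number of steps. A run that does not halt counts as a wrong answer. The size $|g|\in\mathbb N$ is computable, and from $k$ one can compute the finite list of programs of size less than $k$. This holds for the usual sizes, and is also used in [10].

Let $(x,y)$ be a random pair of integers, and let $(x_1,y_1),(x_2,y_2),\ldots$ be independent copies of it. A program $g$ is *correct* if $Proba(g(x)\ne y)=0$. It *fits* the first $m$ examples if $g(x_i)=y_i$ for all $i\le m$. Its average computation time is
$$ACT_m(g)=\frac1m\sum_{i=1}^m time(g(x_i)).$$

A *criterion* is a real-valued function $c(a,b)$ of a rational $a\ge0$ and an integer $b\ge 0$, nondecreasing in each variable, such that
$$\lim_{a\to\infty}c(a,0)=\lim_{b\to\infty}c(0,b)=\infty.$$
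We put $c(\infty,b)=\infty$.

- The criterion is *computable* if its values can be computed in a form that allows exact comparison with one another and with integers, for instance as rationals. The selection step in [10] also relies on exact comparison.
- It is *continuous* if each $c(\cdot,b)$ extends continuously to $[0,\infty)$. The extension, still denoted by $c$, gives a meaning to the criterion at an irrational expected time.

We use Kolmogorov's strong law (see [2]) in the following form:

> If $Z_1,Z_2,\ldots$ are independent and identically distributed in $[0,\infty]$, then $\frac1m\sum_{i\le m}Z_i\to\mathbb EZ_1$ almost surely.

For $\mathbb EZ_1<\infty$ this is the usual statement. Otherwise, applying that statement to $\min(Z_i,n)$ shows that the lower limit of the averages is almost surely at least $\sup_{n\in\mathbb N}\mathbb E\min(Z_1,n)=\infty$.

The theorem is proved in Section 3. Section 4, on which the proof does not depend, discusses continuity. Section 5 compares the two proofs.

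## 3 Iterative algorithms

**Theorem 1 (Teytaud [10, Theorem 2]).** *Let $f$ be a correct program with $\mathbb E\,time(f(x))<\infty$, and let $c$ be a criterion. Let $f_m$ minimize $c(ACT_m(g),|g|)$ among the programs $g$ that fit the first $m$ examples, ties being broken arbitrarily.*

*(i) Such a minimizer exists whenever some program fits these examples, hence almost surely. If $c$ is computable, a single algorithm finds one from the examples alone.*

*(ii) Almost surely, $f_m$ is correct for all large $m$.*

*(iii) If $c$ is continuous, then almost surely, for all large $m$,*
$$c(\mathbb E\,time(f_m(x)),|f_m|)=\min_{h\ \mathrm{correct}}c(\mathbb E\,time(h(x)),|h|).\tag{1}$$

Expectations are over $x$, with the examples held fixed. Part (ii) is eq. 4 of [10], and (1) implies the limit in its eq. 5. The right-hand side of that equation has $f_m$ in place of the bound variable; the last step of the proof in [10] shows the intended reading.

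**Proof:** Charge infinite time for a wrong answer:
$$\tau_g(x,y)=\begin{cases}time(g(x))&\text{if }g(x)=y,\\ \infty&\text{otherwise,}\end{cases}$$
and set
$$A_m(g)=\frac1m\sum_{i=1}^m\tau_g(x_i,y_i),\qquad A(g)=\mathbb E\,\tau_g(x,y),\qquad F_m(g)=c(A_m(g),|g|).$$
Then $F_m(g)$ equals $c(ACT_m(g),|g|)$ if $g$ fits the examples, and is infinite if it does not. So the task is to minimize $F_m$ over all programs.

For an integer $\lambda$, let $k_\lambda$ be the least $k\in\mathbb N$ with $c(k,0)>\lambda$ and $c(0,k)>\lambda$. By monotonicity, for all $m$ and $g$,
$$F_m(g)\le\lambda\quad\Longrightarrow\quad A_m(g)<k_\lambda\ \text{ and }\ |g|<k_\lambda.\tag{2}$$

*Computability.* By (2), the set $\{g;\,F_m(g)\le\lambda\}$ is finite. For computable $c$, we can list it, with the values of $F_m$, by running each program of size less than $k_\lambda$ for $mk_\lambda$ steps on each $x_i$. Try $\lambda=0,1,2,\ldots$ until the set is nonempty, which happens if some program fits. Its best element minimizes $F_m$. This proves (i).

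*Convergence.*

1. There are countably many programs. By the strong law, almost surely $A_m(g)\to A(g)$ for all of them. Fix a sequence of examples on which this holds and which $f$ fits.

2. Since $A(f)<\infty$, the sequence $A_m(f)$ is bounded. Hence some integer $\lambda$ satisfies $F_m(f_m)\le F_m(f)\le\lambda$ for all $m$. By (2), the sequence $(f_m)$ takes finitely many values. From some rank on, each of its terms is therefore a program that occurs in it infinitely often.

3. Let $g$ be such a program, and let $m\to\infty$ along the indices with $f_m=g$. By (2), $A(g)=\lim A_m(g)\le k_\lambda$. Thus $\tau_g$ is almost surely finite, so $g$ is correct. This proves (ii). If $c$ is continuous, then for each $h$ with $A(h)<\infty$ the inequality $F_m(g)\le F_m(h)$ gives in the limit
$$c(A(g),|g|)\le c(A(h),|h|).$$
This also holds, trivially, if $A(h)=\infty$. On correct programs $A$ is the expected time, so (iii) follows. □

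## 4 Continuity

The next example shows that the assumption in (iii) belongs to the theorem, whichever proof is used. It meets the hypotheses printed in [10], where a size is required to allow at most $2^l$ programs of size at most $l$. All finite expected times in it are rational, so no extension of $c$ is involved.

**Proposition 1 (A jump can prevent optimality).** *There are a size measure with this counting property, a computable criterion strictly increasing in both variables, and a two-point law for $(x,y)$ admitting a correct program, such that almost surely the left side of (1) exceeds the right side by more than $1$ for infinitely many $m$.*

**Proof:** Let $x$ be uniform on $\{0,1\}$ and let $y=0$. Let $h$ print $0$ in constant time $t$. Let $g$ read its entry, idle, and print $0$, in time $t_0$ on entry $0$ and $t_1$ on entry $1$, where $t<t_0<t_1$. Its expected time is $\theta=(t_0+t_1)/2$.

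Starting from a usual size measure, give $g$ size $0$ and add $1$ to the size of every other program. There are still at most $2^l$ programs of size at most $l$. Put
$$c(a,b)=\frac a\theta+b+(|h|+1)\,\mathbf 1_{a\ge\theta}.$$

The simple symmetric random walk on $\mathbb Z$ almost surely visits $1$ infinitely often [2]. So, for infinitely many $m$, zeros outnumber ones among $x_1,\ldots,x_m$. For these $m$ we have $ACT_m(g)<\theta$, hence $F_m(g)<1$. Every other program has $F_m\ge1$, so $f_m=g$. But $c(\theta,|g|)=|h|+2$, whereas $c(t,|h|)<|h|+1$. □

*Remark 1 (Discontinuous criteria).* Jumps are the only obstacle. Take $g$ as in step 3 and any program $h$. Take rationals $q,r$ with $r>A(h)$, and with $q=0$ or $0<q<A(g)$. For large $m$ with $f_m=g$, monotonicity gives
$$c(q,|g|)\le F_m(g)\le F_m(h)\le c(r,|h|).$$
So for an arbitrary criterion, almost surely, the late outputs are optimal in a weaker sense: their cost, read as a left limit in time, is at most the cost of any correct program, read as a right limit.

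## 5 Conclusion

The theorem follows from the bound (2) and one application of the strong law to each program. Compared with [10], the following parts of the argument are no longer needed:

- The separate elimination of incorrect programs (steps 6 to 8 there). Correctness is now the finiteness of $A(g)$.
- The two uniform convergence statements and their combination (steps 9 to 11). We take a limit in one inequality between two fixed programs.
- A correct program of minimal expected time (step 1), whose existence would need a justification. The given program $f$ suffices.
- The construction of a lookup table to start the search. The bound (2), which confines the outputs, also makes each search finite.

As in [10], the theorem concerns exact minimization of the fitness and gives no rate of convergence.
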